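# A Short Proof of the Guarantees for Private Follow the Approximate Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith and Thakurta (2013) gave an $\epsilon$-differentially private online learning algorithm with polylogarithmic regret for $L$-Lipschitz, $H$-strongly convex costs on a compact convex subset of $\mathbb R^p$. We give a short, self-contained proof of their theorem for the same algorithm. The expected regret over $T\ge2$ rounds, against adaptive adversaries, is $O\big(\frac{L^2}{H}(\log T+p\log^{2.5}T/\epsilon)\big)$. The regret analysis rests on one dichotomy: a comparator near the current prediction gains little in that round, and a comparator far from it is no better than the prediction itself on the cumulative surrogate cost. No second sequence of iterates is needed. The same lemma recovers their rates for bandit feedback with bounded costs and for general Lipschitz convex costs.

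## 1 Introduction

In each of $T$ rounds, an online learner outputs a point $w_t$ of a compact convex set $\mathcal C\subseteq\mathbb R^p$ and then pays $f_t(w_t)$. Its performance is measured by

$$\mathrm{Regret}(T)=\sum_{t=1}^T f_t(w_t)-\min_{w\in\mathcal C}\sum_{t=1}^T f_t(w).$$

An *oblivious* adversary fixes the costs in advance. An *adaptive* one may base each cost on the learner's earlier outputs.

If each cost comes from one person's data, the outputs should reveal little about any single cost. The learner is *$\epsilon$-differentially private* [DMNS06] if replacing one cost function changes the probability of every event about the whole output sequence by a factor of at most $e^\epsilon$.

The main theorem of Smith and Thakurta [ST13, Theorems 3 and 4] concerns $L$-Lipschitz, $H$-strongly convex costs. It states that their algorithm, Private Follow the Approximate Leader (PFTAL), is $\epsilon$-differentially private and has expected regret

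$$O\left(\frac{p\,(L+H\|\mathcal C\|_2)^2\log^{2.5}T}{\epsilon H}\right) \tag{1}$$

against adaptive adversaries, where $\|\mathcal C\|_2$ bounds the norms of the points of $\mathcal C$. Their proof also yields the non-private term of order $\log T$, which (1) absorbs unless $\epsilon$ is large. We keep that term explicit.

### 1.1 Contributions

Our contribution is a simpler proof. We claim neither a new algorithm nor a new rate.

The proof in [ST13] first replaces the costs by quadratic lower bounds, and so do we. It then introduces the sequence of noise-free minimizers and proves four things:

1. The lower bounds are Lipschitz.
2. Each noisy iterate is close to its noise-free counterpart (their Lemma 8).
3. The noise-free sequence satisfies the be-the-leader inequality (Fact 9).
4. Consecutive noise-free minimizers are close (Claim 10).

We drop this sequence and all four steps. They are replaced by the two cases of Lemma 4, which use only the first-order optimality of the point actually played. That lemma is deterministic and allows arbitrary noise, so adaptive adversaries need no separate treatment.

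The rest of the proof is one density formula, for privacy, and one second moment, for the noise. Appendices A and B contain the complete argument and rely on no external result.

### 1.2 Previous work

Follow the Approximate Leader and its quadratic lower bounds are due to Hazan, Agarwal and Kale [HAK07]. Tree based aggregation is due to Dwork et al. [DNPR10] and Chan, Shi and Song [CSS11], and was applied to online convex optimization in [JKT12]. We use the tree in the form of [CSS11], with one noise vector per round. Our privacy proof is the standard one written in that form.

Later analyses of tree based learners treat linear costs [AS17] and general convex costs [KMS+21]. Their adversarial regret bounds are of order $\sqrt T$ and do not give (1).

The closest arguments are non-private. Tracking the minimum of the cumulative cost is familiar from [SK08, McM17]. The noise can be viewed as an inaccurate hint in optimistic learning [RS13]. The usual optimistic bound is quadratic in the hint error, which here would give $p^2\log^4T/\epsilon^2$. Flaspohler et al. [FOC+21] obtain bounds linear in the error through an auxiliary sequence and a drift estimate. Qiu, Esposito and Zhang [QEZ25] analyze the update (3) below when the error consists of delayed gradients, and obtain a bound free of the diameter.

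The inequality in Lemma 4 is of this known type. The shortest proof of (1) that we can assemble from these works merges steps 2 and 4 above, but it still uses exact leaders, be-the-leader [KV05], and a stability lemma comparing two minimizers. We borrow the fact behind such lemmas, that quadratic growth eventually beats a linear perturbation, and apply it directly to an arbitrary comparator. We have not seen this two-case argument in the literature.

## 2 Private Online Learning: Full-information Setting

Norms are Euclidean, and

$$k=\lceil\log_2T\rceil+1,\qquad \Lambda=k+\frac{3p\,k^{5/2}}{\epsilon}.$$

The assumptions on the costs are used only in the following form. For all $x,w\in\mathcal C$,

$$\|\nabla f_t(x)\|\le L,\qquad f_t(w)\ge f_t(x)+\langle\nabla f_t(x),w-x\rangle+\tfrac H2\|w-x\|^2. \tag{2}$$

For nonsmooth costs, $\nabla f_t$ denotes a fixed measurable choice of subgradients of norm at most $L$.

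### 2.1 Private Follow the Approximate Leader

We state the algorithm for general feedback vectors $g_t$, so that it can be reused in Section 3. In the full-information setting, take $\mathcal K=\mathcal C$, $\mu=L$ and $g_t=\nabla f_t(w_t)$.

> **Algorithm 1: PFTAL [ST13]**
>
> **Input:** compact convex set $\mathcal K$, parameter $H>0$, norm bound $\mu$, privacy parameter $\epsilon$.
>
> Fix any $w_1\in\mathcal K$. For $t=1,\dots,T$:
>
> 1. Output $w_t$ and receive $g_t$, with $\|g_t\|\le\mu$.
> 2. Obtain an estimate $v_t$ of $g_1+\dots+g_t$ from the tree based protocol (Appendix A).
> 3. Set
> $$w_{t+1}=\arg\min_{w\in\mathcal K}\ \langle v_t,w\rangle+\frac H2\sum_{s=1}^t\|w-w_s\|^2. \tag{3}$$

### 2.2 Privacy and regret guarantees

**Theorem 1 (Privacy guarantee).** *For $L$-Lipschitz convex costs and every $\epsilon>0$, Algorithm 1 is $\epsilon$-differentially private.*

**Theorem 2 (Regret guarantee).** *For $L$-Lipschitz, $H$-strongly convex costs chosen by an adaptive adversary, and every $\epsilon>0$, Algorithm 1 satisfies*

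$$\mathbb E[\mathrm{Regret}(T)]\le\frac{2L^2\Lambda}{H}=\frac{2L^2k}{H}+\frac{6pL^2k^{5/2}}{\epsilon H}.$$

If $\epsilon\le pk^{3/2}$, and in particular if $\epsilon\le1$, the bound is at most $8pL^2k^{5/2}/(\epsilon H)$. This gives (1), without the term $H\|\mathcal C\|_2$. Both theorems are proved in Appendix B. Appendix C treats general convex costs.

## 3 Private Online Learning: Bandit Setting

Now the learner sees only the cost of the point it plays. Let $\mathbb B$ be the unit ball, and assume that $r\mathbb B\subseteq\mathcal C\subseteq R\mathbb B$ and $|f_t|\le B$ on $\mathcal C$. Fix $0<\beta\le r$.

The bandit version of PFTAL [ST13, Algorithm 3] runs Algorithm 1 internally with

$$\mathcal K=(1-\beta/r)\,\mathcal C,\qquad \mu=pB/\beta .$$

In round $t$, once $f_t$ is fixed, it draws a uniform unit vector $u_t$ and plays $x_t=w_t+\beta u_t$. It then feeds back the one-point estimate $g_t=\frac p\beta f_t(x_t)u_t$ of [FKM05]. Convexity gives $\mathcal K+\beta\mathbb B\subseteq\mathcal C$, so the plays are feasible. Regret is measured at the points $x_t$.

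**Theorem 3 (Bandit guarantees).** *Under these assumptions, the bandit version is $\epsilon$-differentially private. If the costs are also $L$-Lipschitz and $H$-strongly convex, then*

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{2\mu^2\Lambda}{H}+\Big(3+\frac Rr\Big)\beta LT+\gamma,$$

*where $\gamma=0$ for oblivious adversaries and $\gamma=R\mu\sqrt T$ for adaptive ones. In particular, provided the indicated $\beta$ is at most $r$:*

- ***Oblivious adversary:*** *with $\beta=p/T^{1/3}$, the expected regret is at most*
$$T^{2/3}\big((3+R/r)pL+2B^2\Lambda/H\big).$$
- ***Adaptive adversary:*** *with $\beta=p/T^{1/4}$, the expected regret is at most*
$$T^{3/4}\big((3+R/r)pL+BR\big)+2B^2\Lambda\sqrt T/H.$$

For fixed $L,H,B,R,r$ and $\epsilon\le1$, these give the rates $\tilde O(pT^{2/3}/\epsilon)$ and $\tilde O(pT^{3/4}/\epsilon)$ of [ST13, Theorem 6]. Here $\tilde O$ hides powers of $\log T$. The proof is in Appendix D.

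## 4 Open Questions

Lemma 4 applies to any method of estimating prefix sums. For scalar counting, however, the mean squared error of the tree is asymptotically optimal [HL26]. We do not know whether the exponent $2.5$ in Theorem 2 is necessary for private learning.

## A Tree Based Aggregation Protocol

Let $t^-$ be the integer obtained from $t$ by changing the lowest $1$ of its binary expansion to $0$, and let $I_t=\{t^-+1,\dots,t\}$. Draw $b_1,\dots,b_T\in\mathbb R^p$ independently from the density

$$\varphi(b)\propto e^{-\|b\|/\sigma},\qquad \sigma=2\mu k/\epsilon.$$

Starting from $v_0=0$, the protocol returns

$$v_t=v_{t^-}+\sum_{s\in I_t}g_s+b_t. \tag{4}$$

Unrolling (4) gives the sum of the noisy tree nodes in the dyadic decomposition of $\{1,\dots,t\}$. So this is Algorithm 2 of [ST13], with the nodes that are never read omitted. Our $\sigma$ is twice the scale printed there, because replacing a vector of norm at most $\mu$ can move a sum by $2\mu$. This affects only constants.

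## B Privacy and Regret Guarantees for Algorithm 1

### B.1 Privacy guarantee

*Proof of Theorem 1.* The outputs are determined by $v=(v_1,\dots,v_T)$, so it suffices to show that $v$ is private. For a given cost sequence, $g_s=\nabla f_s(w_s)$ is a function $g_s(v)$ of $v_1,\dots,v_{s-1}$. Since $b_t$ is independent of $v_1,\dots,v_{t-1}$, equation (4) shows that $v$ has density

$$\prod_{t=1}^T\varphi\Big(v_t-v_{t^-}-\sum_{s\in I_t}g_s(v)\Big).$$

Fix the point $v$ and replace one cost $f_j$. Only $g_j(v)$ changes, and it moves by at most $2\mu$. So only the factors with $j\in I_t$ change, each by a ratio of at most $e^{2\mu/\sigma}=e^{\epsilon/k}$.

The blocks $I_t$ have lengths in $\{1,2,4,\dots,2^{k-1}\}$, and blocks of equal length are disjoint. Hence at most $k$ factors change, and the density changes by a ratio of at most $e^\epsilon$. $\square$

### B.2 Regret guarantee

Define

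$$F_t(w)=\sum_{s=1}^t\Big(\langle g_s,w-w_s\rangle+\frac H2\|w-w_s\|^2\Big),\qquad n_t=v_t-\sum_{s=1}^tg_s,$$

with $F_0=0$ and $n_0=0$. By (3), the point $w_t$ minimizes $F_{t-1}(w)+\langle n_{t-1},w\rangle$ over $\mathcal K$. This holds trivially for $t=1$. We show that the minimum of $F_t$ falls slowly, and then take expectations.

**Lemma 4.** *For every $t\ge1$ and all values of the feedback and the noise,*

$$\min_{\mathcal K}F_t\ \ge\ \min_{\mathcal K}F_{t-1}-\|g_t\|\,\delta_t,\qquad\text{where }\ \delta_t=\frac{2\|g_t-n_{t-1}\|}{Ht}.$$

*Proof.* Take any $w\in\mathcal K$ and put $d=\|w-w_t\|$.

*Near case: $d\le\delta_t$.* The last summand of $F_t(w)$ is at least $-\|g_t\|d$. Hence $F_t(w)\ge F_{t-1}(w)-\|g_t\|\delta_t$.

*Far case: $d>\delta_t$.* The quadratic $F_t$ has Hessian $Ht\cdot I$. At $w_t$ it has value $F_{t-1}(w_t)$ and gradient $\nabla F_{t-1}(w_t)+g_t$. Optimality of $w_t$ gives $\langle\nabla F_{t-1}(w_t)+n_{t-1},\,w-w_t\rangle\ge0$. Expanding $F_t$ at $w_t$ therefore yields

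$$F_t(w)-F_{t-1}(w_t)\ \ge\ \langle g_t-n_{t-1},\,w-w_t\rangle+\frac{Ht}{2}d^2\ \ge\ \frac{Ht}{2}\,d\,(d-\delta_t)\ \ge\ 0 .$$

In both cases $F_t(w)\ge\min_{\mathcal K}F_{t-1}-\|g_t\|\delta_t$. $\square$

*Proof of Theorem 2.* By (4), $n_t=n_{t^-}+b_t$. Thus $n_t$ is a sum of at most $k$ of the independent mean-zero vectors $b_s$, with indices that depend only on $t$. The norm $\|b_s\|$ has density proportional to $\rho^{p-1}e^{-\rho/\sigma}$, so its second moment is $p(p+1)\sigma^2$. Hence

$$\mathbb E\|n_t\|\le\sqrt{\mathbb E\|n_t\|^2}\le\sigma\sqrt{kp(p+1)}\le 3p\mu k^{3/2}/\epsilon .$$

Sum Lemma 4 over $t$, and use $\|g_t\|\le\mu$ and $\sum_{t\le T}1/t\le k$:

$$\mathbb E\Big[-\min_{\mathcal K}F_T\Big]\le\sum_{t=1}^T\frac{2\mu\,(\mu+\mathbb E\|n_{t-1}\|)}{Ht}\le\frac{2\mu^2\Lambda}{H}. \tag{5}$$

This holds however the $g_t$ depend on the noise. Finally, summing (2) with $x=w_t$ gives $\sum_t\big(f_t(w_t)-f_t(w)\big)\le-F_T(w)$ for every $w\in\mathcal C$. So $\mathrm{Regret}(T)\le-\min_{\mathcal C}F_T$, and (5) with $\mu=L$ finishes the proof. $\square$

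## C Results for General Convex Costs

Suppose the costs are only $L$-Lipschitz and convex, and let $D>0$ be the diameter of $\mathcal C$. Run Algorithm 1 with any $H>0$. The second inequality of (2) still holds after subtracting $HD^2/2$ from its right side. So (5) gives, against adaptive adversaries,

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{2L^2\Lambda}{H}+\frac{HD^2T}{2}.$$

For $H=(2L/D)\sqrt{\Lambda/T}$ this equals $2LD\sqrt{\Lambda T}$. This recovers the $\tilde O(\sqrt T)$ rate of [ST13, Theorem 11] without adding a regularizer to the costs.

In the same way, Theorem 3 holds for costs that are not strongly convex, with the extra term $HD^2T/2$. If $p/T^{1/4}\le r$, then taking $H=T^{-1/4}$ and $\beta=p/T^{1/4}$ recovers the $\tilde O(T^{3/4})$ rate of [ST13, Theorem 17].

## D Privacy and Regret Guarantees for the Bandit Version

The reduction to (5) is the smoothing argument of [FKM05], as used in [ST13]. We cite one identity from [FKM05]. If $f:\mathbb R^p\to\mathbb R$ is Lipschitz and $\hat f(w)=\mathbb E_{y\sim\mathbb B}f(w+\beta y)$ with $y$ uniform, then for a uniform unit vector $u$,

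$$\nabla\hat f(w)=\mathbb E_u\Big[\frac p\beta f(w+\beta u)\,u\Big]. \tag{6}$$

*Proof of Theorem 3.* For privacy, condition on $u_1,\dots,u_T$. Then $g_s$ is a function of $f_s$ and $v_1,\dots,v_{s-1}$, with norm at most $\mu$, and the plays are determined by $v$. The proof of Theorem 1 applies unchanged. Now average over the $u_t$.

For regret, extend each $f_t$ to a Lipschitz function on $\mathbb R^p$. On $\mathcal K$, the function $\hat f_t$ is an average of translates of the original cost. It is therefore $H$-strongly convex there and within $\beta L$ of $f_t$.

Let $w^*\in\mathcal C$ be the best point in hindsight, and put $w'=(1-\beta/r)w^*\in\mathcal K$. Since $\|x_t-w_t\|=\beta$ and $\|w'-w^*\|\le\beta R/r$,

$$f_t(x_t)-f_t(w^*)\le\hat f_t(w_t)-\hat f_t(w')+(3+R/r)\beta L .$$

Put $a_t=\nabla\hat f_t(w_t)-g_t$. Applying strong convexity of $\hat f_t$ and summing gives

$$\mathrm{Regret}(T)\le-F_T(w')+\sum_{t=1}^T\langle a_t,w_t-w'\rangle+(3+R/r)\beta LT .$$

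By (5), the first term has expectation at most $2\mu^2\Lambda/H$.

By (6), $a_t$ has mean zero given everything that precedes the draw of $u_t$, including $f_t$ and $w_t$. Also $\mathbb E\|a_t\|^2\le\mathbb E\|g_t\|^2\le\mu^2$. Hence $\mathbb E\langle a_t,w_t\rangle=0$ and $\mathbb E\|\sum_ta_t\|^2\le\mu^2T$.

For an oblivious adversary, $w'$ is fixed in advance, so the middle sum has mean zero. For an adaptive adversary, its mean is at most $R\,\mathbb E\|\sum_ta_t\|\le R\mu\sqrt T$. This proves the general bound. The two special cases follow by substituting $\mu=BT^{1/3}$ and $\mu=BT^{1/4}$. $\square$
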